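\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\fix}{\mathrm{fi}}
\newcommand{\csr}{\mathrm{SR}}
\newcommand{\srh}{\mathrm{SR}_\eps}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\cals}{\mathcal{S}}

\title{Sharp Convergence Bounds for the Gradient Descent Method with Biased Stochastic Fixed-Point Rounding under the Polyak--{\L}ojasiewicz Inequality}
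\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding with a bias away from zero can speed up gradient descent in fixed-point arithmetic. For objectives satisfying the Polyak--{\L}ojasiewicz inequality, Xia, Massei, and Hochstenbach proved linear convergence bounds for this scheme that require the entries of the gradient to stay above the rounding level. We remove their conditions on the trajectory and obtain the optimal contraction factor of exact arithmetic with an explicit remainder. We then determine, up to absolute constants, both the speed-up produced by the bias and the worst-case limiting accuracy. The bias makes the number of iterations bounded as the stepsize tends to zero, but it can enlarge the limiting error by a factor of the order of the dimension. This follows from a two-sided bound that covers all monotone symmetric rounding rules, and which shows that none of them avoids the trade-off. Finally, we give a scheme with a normalized bias that keeps the speed-up without the loss of accuracy.
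\end{abstract}

\section{Introduction}\label{sec:intro}
Fixed-point formats make the training of machine learning models cheap, but an update smaller than half the grid spacing is lost under rounding to the nearest (RN). Unbiased stochastic rounding ($\csr$) retains such updates on average \cite{gupta}. The $\eps$-biased scheme $\srh$ of \cite{xiafloat} also enlarges them. We ask how fast, and to what accuracy, the gradient descent method (GD) converges with these and other rounding schemes when the objective satisfies the \emph{Polyak--{\L}ojasiewicz inequality} (PL) \cite{polyak,karimi}.

\textbf{Previous work.} The closest work is that of Xia, Massei, and Hochstenbach \cite{xia}. They prove linear convergence under the PL condition for $\csr$ and $\srh$, with a better bound for the latter. Their hypotheses concern the random trajectory and can fail as soon as a single entry of the gradient becomes small; see Section~\ref{sec:main}.

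More is known for unbiased rounding. Convex problems are treated in \cite{li,lidesa}, using the fact that the variance of $\csr$ is at most proportional to the $\ell_1$ norm of the update. Together with general results on stochastic gradients, such as \cite{ajalloeian}, this fact already yields a stepsize-independent bound on the limiting error of $\csr$ under the PL condition, and we do not claim that bound as new. Markov et al.\ \cite{markov} analyze PL objectives on randomly shifted grids. Kim and Park \cite{kim} prove lower bounds for $\csr$ on quadratic and related objectives; for well-conditioned problems they exhibit an error of order $nu^2$, where $n$ is the dimension and $u$ the grid spacing. In exact arithmetic, the worst-case rate for stepsizes up to the inverse Lipschitz constant was found by Cortild and Ketels \cite{cortild}. We are not aware of earlier matching upper and lower bounds for $\srh$ or for general rounding rules.

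\textbf{Contributions of the paper.} We prove convergence bounds for $\csr$ and $\srh$ that hold at every iteration, without conditions on the trajectory. We characterize the worst-case limiting accuracy of a general rounding rule, and we use this to quantify the benefit and the cost of the bias. We also propose a scheme, scaled-$\srh$, that has the benefit without the cost.

\textbf{Notations.} The Euclidean norm is $\|\cdot\|$, and $z_+=\max\{z,0\}$. The representable numbers form the grid $\mathbb F=u\mathbb Z$; as in \cite{xia}, overflow is disregarded. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. Numerical constants have not been optimized.

\subsection{Problem setting}
Let $f:\R^n\to\R$ attain its minimum $f^*$ and satisfy, for all $\bx,\mathbf y\in\R^n$,
\begin{equation}\label{eq:class}
\|\nabla f(\bx)-\nabla f(\mathbf y)\|\le L\,\|\bx-\mathbf y\|,\qquad
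2\mu\,(f(\bx)-f^*)\le\|\nabla f(\bx)\|^2 .
\end{equation}
Following \cite{xia}, we take $0<\mu\le L/2$. The benchmark in exact arithmetic is the following.

\begin{theorem}[{\cite[Thm.~3.1]{cortild}}]\label{thm:exact}
If \eqref{eq:class} holds with $\mu<L$, and $0<t\le1/L$, then
$f(\bx-t\nabla f(\bx))-f^*\le(1-\mu t)^2(f(\bx)-f^*)$ for all $\bx$.
\end{theorem}

In fixed-point arithmetic, GD with stepsize $t$ and starting point $\bx^{(0)}\in\mathbb F^n$ reads
\begin{equation}\label{eq:gd}
\bx^{(k+1)}=\bx^{(k)}-\bd^{(k)},\qquad
\bd^{(k)}=\fix\big(t\,(\nabla f(\bx^{(k)})+\bsigma_1^{(k)})\big).
\end{equation}
Here $\fix$ is the rounding operator, and $\bsigma_1^{(k)}$ is the error in the evaluation of the gradient. We only require $\|\bsigma_1^{(k)}\|_\infty\le mu$ for some $m\ge0$, a bound that also holds in the setting of \cite[Sec.~3]{xia}. Throughout, we use the abbreviations
\[
F_k=f(\bx^{(k)})-f^*,\qquad G_k=\sqrt{2\mu F_k},\qquad
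\ell=(m+\tfrac12L)\,u,\qquad \nu=1-\tfrac12Lt .
\]
For fixed $n,L,\mu,m,u,t$, the \emph{limiting accuracy} of a rounding scheme is
\[
\cala=\sup\ \limsup_{k\to\infty}\E[F_k],
\]
where the supremum is over all admissible objectives, starting points, and errors $\bsigma_1^{(k)}$.

\subsection{Main theoretical contributions}\label{sec:main}
For $t\le1/(4L)$, the main result of \cite{xia} bounds $\E[F_k]$ by $F_0$ times a product of $k$ factors, up to unspecified terms of order $u^2$. For $\csr$ a factor equals $1-\mu t$, $1-\mu t\theta_j$, or a value in between, according to whether all, none, or some of the entries of the update reach $u$. For $\srh$ the factors are decreased by means of quantities $\tau_1,\tau_2>0$. The numbers $\theta_j,\tau_1,\tau_2$ depend on the law of the trajectory. It is assumed that the iterates are bounded, that no entry of $\bsigma_1$ exceeds the corresponding entry of the gradient in modulus, and that $\theta_j>0$. The last condition means that every nonzero value that an entry of the gradient can take exceeds $Lu/2$ in modulus.

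We make none of these assumptions. For $t\le1/L$ and $\eps\in[0,1]$, where $\eps=0$ gives $\csr$, we prove the following for $\srh$.

\emph{Rate.} At every iteration (Theorem~\ref{thm:mean}),
\begin{equation}\label{eq:main1}
\sqrt{\E[F_k]}\le(1-\mu t)^k\sqrt{F_0}+12\,\sqrt{\frac{n\ell^2}{2\mu}\Big(1+\frac{\eps u}{t\ell}\Big)} .
\end{equation}
The resulting factor $(1-\mu t)^2$ for the objective is optimal. A version of \eqref{eq:main1} holds for all $t<2/L$.

\emph{Accuracy.} For $n\ge3$ (Corollary~\ref{cor:table}),
\begin{equation}\label{eq:main2}
\cala\asymp\frac{\Gamma^2}{\mu},\qquad
\Gamma^2=n\ell^2\Big(1+\min\Big\{\frac{\eps u}{t\ell},\,n\Big\}\Big).
\end{equation}

\emph{Speed-up.} An error of this order holds, in expectation and with an exponential tail bound, from iteration
\begin{equation}\label{eq:main3}
K=\frac{80}{\mu t}\,\log\Big(1+\frac{t\,G_0}{t\,\Gamma+\eps u}\Big)
\end{equation}
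onwards (Corollary~\ref{cor:count}), and the order of $K$ is optimal (Proposition~\ref{prop:slow}). For $\eps>0$ we have $K\le80\,G_0/(\mu\eps u)$, however small $t$ is. For scaled-$\srh$ the same guarantee holds with $\Gamma^2\le2n\ell^2$.

Relation \eqref{eq:main2} is an instance of a general result. Suppose that a rounding rule has a \emph{profile} $\psi$, which is essentially the map $z\mapsto\E[|\fix(z)|]$ (Definition~\ref{def:profile}). For $y>0$ let
\begin{equation}\label{eq:radius}
R_\psi(y)=\sup\Big\{\|\bh\|:\ \bh\in[0,\infty)^n,\ \ \sum_{i=1}^n h_i\,\psi(th_i)\le n\,y\,\psi(ty)\Big\}.
\end{equation}
Then Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} give, for $n\ge3$ and $t\le1/L$,
\begin{equation}\label{eq:main4}
10^{-8}\,\frac{R_\psi(\ell/32)^2}{\mu}\ \le\ \cala\ \le\ 300\,\frac{R_\psi(20\,\ell)^2}{\mu}.
\end{equation}
Table~\ref{tab:summary} lists the consequences for the usual schemes.

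\begin{table}[ht]
\centering
\caption{Limiting accuracy for $n\ge3$ and $t\le1/L$, up to absolute constants. With exact gradients, $\ell=Lu/2$ and $u/(t\ell)=2/(Lt)$.}\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Rounding scheme & $\cala$ divided by $n\ell^2/\mu$ & Reference\\
\midrule
RN & $1+(u/(t\ell))^2$ & Corollary~\ref{cor:table}\\
$\csr$ with $j$ random bits & $1+(2^{-j}u/(t\ell))^2$ & Corollary~\ref{cor:table}\\
$\csr$ & $1$ & Corollary~\ref{cor:table}\\
$\srh$ & $1+\min\{\eps u/(t\ell),\,n\}$ & Corollary~\ref{cor:table}\\
scaled-$\srh$ & at most $1$ & Corollary~\ref{cor:count}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the paper}
Section~\ref{sec:rounding} describes the rounding schemes, and Section~\ref{sec:gd} studies a single update. The upper and lower bounds are proven in Section~\ref{sec:conv} and applied to specific schemes in Section~\ref{sec:compare}. Section~\ref{sec:conclusion} concludes. All lemmas are proven in Appendix~\ref{app}.

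\section{Number representation and rounding schemes}\label{sec:rounding}
\subsection{Review of rounding methods}
Let $\lfloor z\rfloor$ be the largest element of $\mathbb F$ not exceeding $z$. A \emph{rounding rule} returns $\fix(z)=\lfloor z\rfloor$ with some probability $p(z)$, and $\lfloor z\rfloor+u$ otherwise. We require $\fix(0)=0$. A rule acts on a vector by rounding its entries independently.

For $\srh$, with $\eps\in[0,1]$, the probability $p(z)$ is the projection of
\[
1-(z-\lfloor z\rfloor)/u-\eps\,\sign(z)
\]
onto $[0,1]$ \cite{xiafloat,xia}, and $\csr=\csr_0$. By \emph{$\csr$ with $j$ random bits} we mean truncation toward zero to a multiple of $2^{-j}u$, followed by $\csr$; see \cite{survey} for such limited-precision variants.

\begin{lemma}\label{lem:mgf}
For every rounding rule, $d=\fix(z)$ satisfies $dz\ge0$, $|d-z|\le u$, and
\[
\E[e^{c|d|}]\le\exp\big((e^{cu}-1)\,\E[|d|]/u\big)\qquad\text{for all }c\in\R .
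\]
\end{lemma}

\begin{lemma}\label{lem:bias}
Let $z\ne0$, $d=\srh(z)$, and $\beta=\E[|d|]-|z|$. Then
\[
\min\{\eps u,\,(u-|z|)_+\}\le\beta\le\eps u,\qquad \E[(d-z)^2]\le u\,\E[|d|],
\]
and the first inequality is an equality if $|z|<u$.
\end{lemma}

\subsection{The profile of a rounding rule}
\begin{definition}[profile]\label{def:profile}
A nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ is a profile of a rounding rule if
$\psi(|z|)\le\E[|\fix(z)|]\le2\,\psi(|z|)$ for all $z\in\R$.
\end{definition}

If $z\mapsto\E[\fix(z)]$ is odd and nondecreasing, its restriction to $[0,\infty)$ is a profile. This covers RN with ties to even, $\csr$, and $\csr$ with $j$ random bits. Rounding toward $\pm\infty$ has no profile. By Lemma~\ref{lem:bias}, $\srh$ has the profile given by $\psi_\eps(0)=0$ and
\[
\psi_\eps(z)=z+\min\{\eps u,(u-z)_+\}=\max\{z,\,\min\{z+\eps u,\,u\}\},\qquad z>0 .
\]
The ratio $\psi_\eps(z)/z$ is nonincreasing, and
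\begin{equation}\label{eq:psi}
\tfrac12(z+\eps u)\le\max\{z,\eps u\}\le\psi_\eps(z)\le z+\eps u,\qquad z>0 .
\end{equation}
For any profile we have $\sqrt n\,y\le R_\psi(y)<\infty$, since $(y,\dots,y)$ is feasible in \eqref{eq:radius} and $\psi(z)\ge(z-u)/2$.

\subsection{A scheme with normalized bias}
\begin{definition}[scaled-$\srh$]
Given $\bz\ne\mathbf0$, scaled-$\srh$ rounds the entries $z_i$ independently by $\csr_{\eps_i}$, where $\eps_i=\eps\,|z_i|/\|\bz\|$. It maps $\mathbf0$ to $\mathbf0$.
\end{definition}

Probabilities proportional to $|z_i|/\|\bz\|$ also appear in the unbiased quantizer of \cite{qsgd}. Here they distribute the bias. Because the entries are coupled through $\|\bz\|$, this scheme is not a rounding rule in the above sense. To treat both biased schemes together, we set
\[
N=n\quad\text{for }\srh,\qquad N=\sqrt n\quad\text{for scaled-}\srh .
\]

\section{Gradient descent method with fixed-point arithmetic}\label{sec:gd}
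\subsection{Recap of the general assumptions}
The following conditions are in force in the rest of the paper.

\begin{framed}
\begin{assumption}\label{ass}\quad
\begin{enumerate}
\item The objective attains its minimum and satisfies \eqref{eq:class} with $0<\mu\le L/2$.
\item The iterates follow \eqref{eq:gd} with $\bx^{(0)}\in\mathbb F^n$ and $0<t<2/L$.
\item The errors satisfy $\|\bsigma_1^{(k)}\|_\infty\le mu$. They may be biased and may depend on the past.
\item Given the past and $\bsigma_1^{(k)}$, the $n$ entries of the update are rounded independently, each by some rounding rule.
\end{enumerate}
\end{assumption}
\end{framed}

We write $\E_k$ for the expectation given the past and $\bsigma_1^{(k)}$. Note that $\mu u\le\ell$.

\subsection{The effect of one update}
Fix $k$, drop it from the notation, and put
\[
\bg=\nabla f(\bx),\qquad h_i=|g_i+\sigma_{1,i}|,\qquad e_i=\E_k[|d_i|].
\]
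The next inequality holds for every outcome of the rounding. It replaces the three cases of \cite{xia}.

\begin{lemma}\label{lem:path}
We have $F_{k+1}-F_k\le-\sum_{i=1}^n(\nu h_i-\ell)\,|d_i|$.
\end{lemma}

Thus a coordinate can only do harm if $h_i<\ell/\nu$. We have to compare the progress $\sum_ie_ih_i$ with the expected movement of such coordinates. For the biased schemes these are controlled as follows.

\begin{lemma}\label{lem:schemes}
For $\srh$ and scaled-$\srh$, the numbers $\beta_i=e_i-th_i$ are nonnegative, and
\[
\sum_ie_ih_i\ge\|\bh\|\,\psi_\eps(t\|\bh\|),\qquad \sum_i\beta_i\le N\eps u .
\]
Moreover, for $y>0$ the quantity
\[
\Gamma_N(y)=\big(ny^2+\min\{Ny\,\eps u/t,\ N^2y^2\}\big)^{1/2}
\]
satisfies $y\,(nty+N\eps u)\le2\,\Gamma_N(y)\,\psi_\eps(t\,\Gamma_N(y))$.
\end{lemma}

Observe that $\Gamma_N(y)\le\Gamma_N(cy)\le c\,\Gamma_N(y)$ for $c\ge1$, and that $\Gamma_n(\ell)$ is the quantity $\Gamma$ in \eqref{eq:main2}.

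\section{Convergence analysis of GD with fixed-point arithmetic}\label{sec:conv}
\subsection{The convergence rate in expectation}
We first show that the rounded method inherits the contraction factor of the exact method.

\begin{theorem}\label{thm:mean}
Under Assumption~\ref{ass}, use $\srh$ or scaled-$\srh$. Let $\rho=1-\mu t$ if $t\le1/L$, and $\rho=(1-2\nu\mu t)^{1/2}$ if $1/L<t<2/L$. Then, for all $k\ge0$,
\[
\sqrt{\E[G_k^2]}\le\rho^k\,G_0+\frac{6Q}{\nu},\qquad Q=\big(n\ell^2+N\ell\,\eps u/t\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $\bar\bx=\bx-t\bg$ and $\bar F=f(\bar\bx)-f^*$. The Lipschitz condition gives $\bar F\le F_k-\nu t\|\bg\|^2$. By Theorem~\ref{thm:exact} if $t\le 1/L$, and by the PL inequality otherwise, $\bar F\le\rho^2F_k$. In both cases $\frac12\le\rho<1$ and $1-\rho^2\ge2\nu\mu t$.

Write $\bd=t\bg+\bsigma$ with $\bsigma=t\bsigma_1+\bsigma_2$, so that $\bsigma_2$ is the error of the rounding in \eqref{eq:gd}. Expanding $f$ around $\bar\bx$ and using $\|\nabla f(\bar\bx)-\bg\|\le Lt\|\bg\|$, we get
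\[
\E_k[F_{k+1}]\le\bar F-\bg^T\E_k[\bsigma]+Lt\,\|\bg\|\,\|\E_k[\bsigma]\|+\tfrac12L\,\E_k[\|\bsigma\|^2].
\]
We have $\E_k[\sigma_{2,i}]=\beta_i\,\sign(g_i+\sigma_{1,i})$ and $g_i\,\sign(g_i+\sigma_{1,i})\ge-mu$. Lemma~\ref{lem:bias} gives $\beta_i\le u$ and $\E_k[\sigma_{2,i}^2]\le u(th_i+\beta_i)$. With $B=\sum_i\beta_i$ it follows that
\begin{align*}
-\bg^T\E_k[\bsigma]&\le t\sqrt n\,mu\,\|\bg\|+muB,\\
\|\E_k[\bsigma]\|&\le\sqrt n\,(tm+1)\,u,\\
\E_k[\|\bsigma\|^2]&\le nt^2m^2u^2+2tmuB+u\,(t\sqrt n\,\|\bg\|+tnmu+B).
\end{align*}
Since $Lt\le2$ and $B\le N\eps u$, these estimates add up to
\[
\E_k[F_{k+1}]\le\bar F+3t\sqrt n\,\ell\,\|\bg\|+nt\ell^2+3N\ell\,\eps u .
\]
For any $\theta\in(0,1]$,
\[
3t\sqrt n\,\ell\,\|\bg\|\le\theta\nu t\|\bg\|^2+\frac{9nt\ell^2}{4\theta\nu}
\le\theta\,(F_k-\bar F)+\frac{9nt\ell^2}{4\theta\nu}.
\]
Hence $\E_k[F_{k+1}]\le(1-\theta)\bar F+\theta F_k+4tQ^2/(\theta\nu)$. With $S=2Q/\nu$, this yields
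\[
\E[G_{k+1}^2]\le\rho^2\,\E[G_k^2]+(1-\rho^2)\big(\theta\,\E[G_k^2]+S^2/\theta\big).
\]
Let $Y_k=\rho^kG_0+3S$ and suppose that $\E[G_k^2]\le Y_k^2$, which is true for $k=0$. Choose $\theta=S/Y_k$. As $1-\rho^2\le3\rho(1-\rho)$, we obtain
\[
\E[G_{k+1}^2]\le\rho^2Y_k^2+2(1-\rho^2)SY_k\le\big(\rho Y_k+3(1-\rho)S\big)^2=Y_{k+1}^2 . \qedhere
\]
\end{proof}

For $t\le1/L$ we have $\nu\ge\frac12$, which gives \eqref{eq:main1}.

\subsection{A tail bound for general rounding schemes}
Theorem~\ref{thm:mean} does not show any benefit of the bias. The bias lowers $F_k$ by about $\eps uG_k$ per step. This is a concave function of $F_k$, so it cannot be bounded from below in terms of $\E[F_k]$. We therefore control an exponential moment, in the spirit of Hajek's drift analysis \cite{hajek}, relative to a decreasing deterministic sequence.

\begin{theorem}\label{thm:tail}
Under Assumption~\ref{ass}, let $t\le1/L$, $0<\eta\le\frac1{20}$, and $y=\ell/\eta$. Let $s:[0,\infty)\to[0,\infty)$ be nondecreasing, let $R\ge\sqrt n\,y$, and suppose that for every input the rounding scheme satisfies
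\begin{equation}\label{eq:hyp}
\sum_ie_ih_i\ge\|\bh\|\,s(\|\bh\|),\qquad y\sum_{i:\,h_i<y}e_i\le2R\,s(R).
\end{equation}
Define $a_0=G_0+R/\eta$ and
\[
\delta_k=\min\{\mu\,s((1-2\eta)a_k),\ \eta a_k\},\qquad
a_{k+1}=\max\{R/\eta,\ a_k-(\nu-5\eta)\,\delta_k\}.
\]
Then, for all $k\ge0$ and $\xi\ge0$,
\[
P\big(G_k>a_k+\xi\mu u/\eta\big)\le e^{-\xi}/\eta,\qquad
\sqrt{\E[G_k^2]}\le a_k+R/\sqrt\eta .
\]
\end{theorem}

\begin{proof}
Put
\[
X_k=(G_k^2+R^2)^{1/2},\qquad\lambda=\frac{\eta}{\mu u},\qquad
Z_k=e^{\lambda(X_k-a_k)},\qquad\omega_k=e^{-\lambda\eta\delta_k}.
\]
We will show that
\begin{equation}\label{eq:drift}
\E_k[Z_{k+1}]\le\omega_kZ_k+(1-\omega_k)/\eta .
\end{equation}
Since $Z_0\le1$ and $\omega_k$ is deterministic, this implies $\E[Z_k]\le1/\eta$ for all $k$. The tail bound is then Markov's inequality. The second bound follows from the triangle inequality in $L^2$, from $(z_+)^2\le e^z$, and from $1/\lambda\le y\le R$.

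Let $\cals=\{i:h_i<y\}$. For $i\notin\cals$ we have $\ell\le\eta h_i$. Lemma~\ref{lem:path} and the concavity of the square root thus give
\begin{equation}\label{eq:step}
X_{k+1}-X_k\le\frac{\mu\,(F_{k+1}-F_k)}{X_k}
\le-\frac{\mu(\nu-\eta)}{X_k}\sum_ih_i|d_i|+\frac{\mu\ell}{X_k}\sum_{i\in\cals}|d_i| .
\end{equation}
Let $T$ be the conditional expectation of the last term. By \eqref{eq:hyp}, $X_kT\le2\eta R\,\mu s(R)$. For $i\in\cals$ we also have $\mu e_i\le\mu(ty+u)\le y$, so that $X_kT\le\eta ny^2\le\eta R^2$. Since $a_k\ge R/\eta$, we have $\delta_k\ge\min\{\mu s(R),R\}$. Therefore
\begin{equation}\label{eq:T}
T\le2\eta\,\delta_k\,R/X_k .
\end{equation}
Next, if $X_{k+1}-X_k\le-\mu\sum_ic_i|d_i|$ with coefficients $c_i\in[-1,1]$ that are known before the rounding, then independence, Lemma~\ref{lem:mgf}, and $e^{-\eta c_i}-1\le-\eta c_i+\eta^2|c_i|$ give
\begin{equation}\label{eq:mgf}
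\E_k\big[e^{\lambda(X_{k+1}-X_k)}\big]\le\exp\Big(\lambda\mu\sum_ie_i\,(-c_i+\eta|c_i|)\Big).
\end{equation}

\emph{Case $X_k\ge(1-\eta)a_k$.} Here $R\le\eta a_k\le2\eta X_k$. The PL inequality gives $\|\bg\|\ge G_k\ge X_k-R^2/X_k$, and $\|\bsigma_1\|\le\sqrt n\,\ell\le\eta R$. Hence
\[
\|\bh\|\ge(1-6\eta^2)X_k\ge(1-\eta)X_k\ge(1-2\eta)a_k ,
\]
and in particular $\mu s(\|\bh\|)\ge\delta_k$. By \eqref{eq:step} we may take
\[
c_i=(\nu-2\eta)\,h_i/\|\bh\|-(\ell/X_k)\,\mathbf1_{i\in\cals}.
\]
By \eqref{eq:hyp} and \eqref{eq:T}, the exponent in \eqref{eq:mgf} is at most
\[
\lambda\big(-(1-\eta)(\nu-2\eta)\,\delta_k+4(1+\eta)\eta^2\delta_k\big)\le-\lambda(\nu-4\eta)\,\delta_k .
\]
Since $a_k-a_{k+1}\le(\nu-5\eta)\delta_k$, we obtain $\E_k[Z_{k+1}]\le\omega_kZ_k$.

\emph{Case $X_k<(1-\eta)a_k$.} Here $Z_k\le e^{-\lambda\eta a_k}\le e^{-\lambda\delta_k}$. We take $c_i=-(\ell/X_k)\mathbf1_{i\in\cals}$. The exponent in \eqref{eq:mgf} is $\lambda(1+\eta)T\le3\lambda\eta\delta_k$, so that
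$\E_k[Z_{k+1}]\le Z_ke^{\lambda(\nu-2\eta)\delta_k}\le\omega_kZ_ke^{\lambda\delta_k}$. Consequently,
\[
\E_k[Z_{k+1}]-\omega_kZ_k\le Z_k\,(e^{\lambda\delta_k}-1)\le1-e^{-\lambda\delta_k}
=1-\omega_k^{1/\eta}\le(1-\omega_k)/\eta .
\]
This proves \eqref{eq:drift} in both cases.
\end{proof}

Condition \eqref{eq:hyp} concerns only the rounding scheme. By Lemma~\ref{lem:schemes}, both biased schemes satisfy it with
\begin{equation}\label{eq:choice}
s(z)=\psi_\eps(tz),\qquad R=\Gamma_N(y).
\end{equation}
When $\eta$ is small, $Lt\le\eta$, and $ta_k\le(1-\eps)u$, the sequence $a_k$ then decreases by about $\mu(t+\eps u/a_k)\,a_k$ per step until it reaches $R/\eta$. Thus the explicit gain $\eps u/a_k$, which can be much larger than $t$, takes the place of the trajectory-dependent quantities $\tau_1,\tau_2$ of \cite{xia}. For a general rule we obtain the following.

\begin{corollary}\label{cor:upper}
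Let $t\le1/L$. A rounding rule with profile $\psi$ satisfies \eqref{eq:hyp} for every $R>R_\psi(y)$, with
\[
s(z)=\inf\Big\{\sum_iv_i\,\psi(tzv_i):\ \bv\in[0,\infty)^n,\ \|\bv\|=1\Big\}.
\]
Its limiting accuracy satisfies $\cala\le300\,R_\psi(20\ell)^2/\mu$.
\end{corollary}

\begin{proof}
The function $s$ is nondecreasing, and the first part of \eqref{eq:hyp} follows from $e_i\ge\psi(th_i)$. No vector of norm $R$ is feasible in \eqref{eq:radius}, so $Rs(R)\ge ny\psi(ty)$. As $e_i\le2\psi(ty)$ when $h_i<y$, the second part follows.

The constant vector of norm $R$ is infeasible, so $\psi(tR/\sqrt n)>0$. Every unit vector $\bv\ge\mathbf 0$ has an entry of size at least $1/\sqrt n$, and thus $s(R)>0$. Hence $a_k=R/\eta$ after finitely many steps. For $\eta=\frac1{20}$, Theorem~\ref{thm:tail} then gives $\E[F_k]\le(20+\sqrt{20})^2R^2/(2\mu)\le300R^2/\mu$. Finally, let $R$ decrease to $R_\psi(20\ell)$.
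\end{proof}

\subsection{A matching lower bound}
We now show that the harm allowed by Lemma~\ref{lem:path} can occur at every step. The objective below contains an oscillating term that vanishes on the grid, while some of its partial derivatives equal a nonzero constant there. This aliasing drives about a third of the coordinates uphill, at a speed set by the rounding rule.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $0<\mu\le L/2$, $m\ge0$, and $0<t\le1/L$. For every rounding rule with profile $\psi$, there are an objective, a starting point, and a constant error vector $\bsigma_1$ satisfying Assumption~\ref{ass}, such that
\[
\E[F_k]\ge10^{-8}\,R_\psi(\ell/32)^2/\mu\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Put $y=\ell/32$, $R=R_\psi(y)$, and $\kappa=L/\mu$.

Suppose first that $R^2<10^7n\ell^2/\kappa$. Then it suffices to achieve $F_k\ge n\ell^2/(8L)$. Take $f(\bx)=\frac12L\|\bx-c\mathbf1\|^2$ and $\bx^{(0)}=\mathbf0$. If $m\le L/2$, choose $c=u/2$ and $\bsigma_1=\mathbf0$; every grid point has $f\ge nLu^2/8\ge n\ell^2/(8L)$. If $m>L/2$, choose $c=mu/L$ and $\bsigma_1=mu\mathbf1$; the iterates do not move, and $F_k=nm^2u^2/(2L)\ge n\ell^2/(8L)$. From now on, let $R^2\ge10^7n\ell^2/\kappa$.

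\emph{Parameters.} Let $J$ be the integer part of $n/3$, so that $J\ge n/5$, and set
\[
b=160\,y/R,\qquad W=R/(160\,\mu),\qquad\delta=Jb\,\psi(ty).
\]
The lower bound on $R$ and the inequality $\ell\ge Lu/2$ give
\begin{equation}\label{eq:param}
\mu bW=y,\qquad1+Jb^2\le0.6\,\kappa,\qquad W\ge9u\sqrt{n\kappa}.
\end{equation}
Choose a feasible vector in \eqref{eq:radius} with norm at least $\sqrt3R/2$, and let $\bh'$ consist of its $n-2J\ge n/3$ largest entries. Then $\|\bh'\|\ge R/2\ge\mu W$. Since $\psi$ is nondecreasing, the unit vector $\bv=\bh'/\|\bh'\|$ satisfies
\begin{equation}\label{eq:slowdir}
\sum_iv_i\,\psi(t\mu Wv_i)\le\frac1{\|\bh'\|}\sum_ih_i'\,\psi(th_i')\le\frac{2ny\,\psi(ty)}{R}\le\frac\delta{16}.
\end{equation}

\emph{The objective.} Split $\bx=(\mathbf p,\mathbf q,\mathbf r)\in\R^{n-2J}\times\R^J\times\R^J$, and define
\begin{gather*}
w=\bv^T\mathbf p+b\sum_{j=1}^Jq_j,\qquad
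f(\bx)=\tfrac12\mu w^2+\sum_{j=1}^J\phi\big(q_j,\,r_j-\tfrac12u\big),\\
\phi(\alpha,\zeta)=\frac{2L}5\,\zeta^2-\frac{Lu^2}{20\pi^2}\,\sin\frac{2\pi\alpha}u\ \sin^2\frac{\pi\zeta}u .
\end{gather*}
From $|\sin z|\le|z|$ we get $0\le\phi\le0.45L\zeta^2$ and $|\partial_\zeta\phi|\ge0.7L|\zeta|$. Hence $f^*=0$ is attained, and $(\partial_\zeta\phi)^2\ge L\phi\ge2\mu\phi$. As $\|\nabla_{\mathbf p}f\|^2=\mu^2w^2$, the derivatives with respect to $\mathbf p$ and $\mathbf r$ already give $\|\nabla f\|^2\ge2\mu f$.

By \eqref{eq:param}, the Hessian of the quadratic part of $f$ has norm $\max\{\mu(1+Jb^2),0.8L\}=0.8L$. For the trigonometric part we use
\[
\sin A\,\sin^2(B/2)=\tfrac12\sin A-\tfrac14\sin(A+B)-\tfrac14\sin(A-B).
\]
Since $(1,1)$ and $(1,-1)$ are orthogonal, the Hessian of this expression in $(A,B)$ has norm at most $\frac12+\frac12$. With $A=2\pi\alpha/u$ and $B=2\pi\zeta/u$, the trigonometric part of $f$ therefore has a block diagonal Hessian of norm at most $L/5$. Thus $f$ satisfies \eqref{eq:class}.

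Let $\bsigma_1$ equal $-mu$ in the coordinates $q_j$ and zero elsewhere. At every grid point we have $\partial_\alpha\phi(q_j,r_j-\frac12u)=-Lu/(10\pi)$. The computed gradient therefore has the entries
\begin{equation}\label{eq:computed}
\mu wv_i\quad\text{for }p_i,\qquad
\mu bw-\Big(m+\frac L{10\pi}\Big)u\ \le\ \mu bw-2y\quad\text{for }q_j .
\end{equation}

\emph{The iterates.} Let $w_k$ be the value of $w$ at $\bx^{(k)}$, and start from a grid point with $w_0\ge W/4$. Put
\[
\lambda=\frac1{u\sqrt\kappa},\qquad\omega=e^{-\lambda\delta/4},\qquad
Z_k=\max\{1,\ e^{\lambda(W/4-w_k)}\}.
\]
We claim that
\begin{equation}\label{eq:lowdrift}
\E_k[Z_{k+1}]\le\omega Z_k+2(1-\omega).
\end{equation}

Let $w_k>W$. The coefficient vector of $w$ has $\ell_1$ norm at most $\sqrt{n\kappa}$, and each rounding error is at most $u$ in modulus. By \eqref{eq:computed} and \eqref{eq:param},
\[
w_{k+1}\ge\big(1-t\mu(1+Jb^2)\big)w_k-u\sqrt{n\kappa}\ge0.4W-W/9\ge W/4 .
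\]
So $Z_{k+1}=Z_k=1$, and \eqref{eq:lowdrift} holds.

Let $w_k\le W$, and denote by $\bd_{\mathbf p}$ and $\bd_{\mathbf q}$ the first two blocks of the update. The computed derivatives for the $q_j$ are at most $-y$, so $\bd_{\mathbf q}\le\mathbf0$. Hence
\[
w_{k+1}\ge w_k-U+V,\qquad U=(\bv^T\bd_{\mathbf p})_+,\qquad V=b\,\|\bd_{\mathbf q}\|_1,
\]
where $U$ and $V$ are conditionally independent and $\E_k[V]\ge\delta$. If $w_k\le0$, then $U=0$. Otherwise $U=\sum_iv_i|d_{\mathbf p,i}|$, and \eqref{eq:slowdir} gives $\E_k[U]\le\delta/8$.

The numbers $\lambda uv_i$ and $\lambda ub$ lie in $[0,1]$. On this interval $e^z-1\le2z$ and $e^{-z}-1\le-z/2$. Lemma~\ref{lem:mgf} therefore yields
\[
\E_k[e^{\lambda U}]\le\omega^{-1},\qquad\E_k[e^{-\lambda V}]\le\omega^2 .
\]
By continuity there is a $\theta\in[0,1]$, depending on $\bx^{(k)}$, with $\E_k[e^{-\lambda\theta V}]=\omega^2$. We have
\[
Z_{k+1}\le Z_k\,e^{\lambda U}e^{-\lambda\theta V}+1-e^{-\lambda\theta V},
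\]
because the right-hand side is at least $1$ and at least $Z_ke^{\lambda(U-V)}$. Taking expectations gives $\E_k[Z_{k+1}]\le\omega Z_k+1-\omega^2$, which implies \eqref{eq:lowdrift}.

Since $Z_0=1$, it follows that $\E[Z_k]\le2$ for all $k$. By Jensen's inequality, \eqref{eq:param}, and $n\ge3$,
\[
\E[w_k]\ge W/4-u\sqrt\kappa\,\log2\ge W/5 .
\]
We conclude that $\E[F_k]\ge\frac12\mu\,\E[w_k^2]\ge\mu W^2/50\ge10^{-8}R^2/\mu$.
\end{proof}

For $m=0$ the theorem uses exact gradients. For $m>0$ it uses a biased error, and we do not claim that the dependence on $m$ is sharp for unbiased errors. The iterates in the construction may drift along the level sets of $w$, so the theorem relies on the grid being unbounded. For any finite number of steps, a format with sufficiently many integer bits reproduces the example.

\section{Comparison of the rounding schemes}\label{sec:compare}
\subsection{Limiting accuracy}
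To apply \eqref{eq:main4} we need to evaluate $R_\psi$.

\begin{lemma}\label{lem:radius}
\textup{(a)} For $\srh$ we have $\frac14\Gamma_n(y)\le R_{\psi_\eps}(y)\le2\,\Gamma_n(y)$.

\textup{(b)} Let $\Delta\ge0$. If $\psi(z)=0$ for $z<\Delta$, $\psi(z)\ge z/2$ for $z>\Delta$, and $\psi(z)\le2z$ for all $z$, then
\[
\sqrt n\,\max\{y,\Delta/t\}\le R_\psi(y)\le\sqrt n\,(2y+\Delta/t).
\]
\end{lemma}

\begin{corollary}\label{cor:table}
Let $n\ge3$ and $t\le1/L$. Then \eqref{eq:main2} holds for $\srh$. For RN, $\csr$ with $j$ random bits, and $\csr$, we have $\cala\asymp n(\ell^2+\Delta^2/t^2)/\mu$ with $\Delta=u/2$, $2^{-j}u$, and $0$, respectively. No rule with a profile has a limiting accuracy of smaller order than $n\ell^2/\mu$.
\end{corollary}

\begin{proof}
Insert Lemma~\ref{lem:radius} into \eqref{eq:main4}. Replacing $\ell$ by a constant multiple changes the bounds of the lemma only by constant factors. The last claim follows from $R_\psi(y)\ge\sqrt n\,y$.
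\end{proof}

In particular, with exact gradients, $\log_2(1/(Lt))$ random bits are necessary and sufficient, up to an additive constant, to retain the order of accuracy of $\csr$.

\subsection{Number of iterations}
\begin{corollary}\label{cor:count}
Under Assumption~\ref{ass}, use $\srh$ or scaled-$\srh$ with $t\le1/L$. Let $\Gamma=\Gamma_N(\ell)$, and let $K$ be given by \eqref{eq:main3}. Then, for all $k\ge K$ and $\xi\ge0$,
\[
\sqrt{\E[G_k^2]}\le500\,\Gamma,\qquad
P\big(G_k>400\,\Gamma+20\,\xi\mu u\big)\le20\,e^{-\xi}.
\]
For scaled-$\srh$ we have $\Gamma^2\le2n\ell^2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:tail} with $\eta=\frac1{20}$ and the choice \eqref{eq:choice}. Then $\Gamma\le R\le20\Gamma$ and $\nu-5\eta\ge\frac14$. We have $\mu(ta_k+\eps u)\le a_k/2+\ell\le a_k$. Together with \eqref{eq:psi}, this gives $\delta_k\ge\mu(ta_k+\eps u)/20$. If $a_k>20R$, it follows that
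\[
20tR+\eps u<ta_k+\eps u\le(1-\mu t/80)^k\,(tG_0+20tR+\eps u),
\]
and hence $k<K$. So $a_k=20R$ for $k\ge K$, and both bounds follow. The last claim holds because $N^2=n$.
\end{proof}

The bound $K\le80\,G_0/(\mu\eps u)$ agrees with the experiments on logistic regression in \cite[Sec.~6.4]{xia}, where $\srh$ is nearly insensitive to small stepsizes. A quadratic objective shows that our rates cannot be improved.

\begin{proposition}\label{prop:slow}
Let $f(\bx)=\frac12\mu x_1^2$, $\bsigma_1=\mathbf0$, and $t\le1/L$. For $\srh$ and scaled-$\srh$,
\[
t\,\E[G_k]+\eps u\ge(1-\mu t)^k\,(tG_0+\eps u).
\]
In particular, if $C\ge1$, $G_0\ge2C\Gamma$, and $\E[G_k]\le C\Gamma$, then $k\ge K/(320\,C)$.
\end{proposition}

\begin{proof}
Here $G_k=\mu|x_1^{(k)}|$, so Lemma~\ref{lem:bias} gives $\E_k[G_{k+1}]\ge G_k-\mu(tG_k+\eps u)$. This proves the first claim. For the second, $1-\mu t\ge e^{-2\mu t}$ and the concavity of the logarithm give
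\[
2\mu tk\ge\log\Big(1+\frac{t\,(G_0-C\Gamma)}{tC\Gamma+\eps u}\Big)
\ge\frac1{2C}\log\Big(1+\frac{tG_0}{t\Gamma+\eps u}\Big). \qedhere
\]
\end{proof}

Letting $G_0\to\infty$ in the first claim shows that the factor $1-\mu t$ in \eqref{eq:main1} is optimal.

\subsection{The trade-off between speed and accuracy}
In the worst case, $\srh$ has three regimes. If $\eps u\le t\ell$, its accuracy and iteration count have the same order as those of $\csr$. If $t\ell<\eps u\le nt\ell$, the limiting error grows in proportion to $\eps$. In this range $\eps u\le t\Gamma$, so the bias saves at most a constant factor over running $\csr$ to the same accuracy. A larger saving requires $\eps u>nt\ell$, and then the limiting error is of order $n$ times that of $\csr$.

No other fixed rule with a profile avoids this conflict.

\begin{proposition}\label{prop:tradeoff}
Fix $n\ge3$, $L,\mu,m,u$, and a rounding rule with profile $\psi$, and let $t\to0$.

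\textup{(a)} If $\psi(0+)=0$, then $P(\bx^{(k)}=\bx^{(0)})\to1$ for every fixed objective, starting point, and $k$.

\textup{(b)} If $\psi(0+)>0$, then $\liminf_{t\to0}\cala\ge10^{-12}\,n^2\ell^2/\mu$.
\end{proposition}

\begin{proof}
(a) A step from $\bx^{(0)}$ is nonzero with probability at most
\[
\sum_ie_i/u\le2n\,\psi\big(t\,(\|\nabla f(\bx^{(0)})\|_\infty+mu)\big)/u,
\]
which tends to zero. (b) Let $y=\ell/32$ and $0<R<ny$. Since $\psi(tR)/\psi(ty)\to1$, the vector $(R,0,\dots,0)$ is feasible in \eqref{eq:radius} for small $t$. Hence $\liminf_{t\to0}R_\psi(y)\ge ny$, and Theorem~\ref{thm:lower} applies.
\end{proof}

Scaled-$\srh$ avoids both alternatives. By Corollary~\ref{cor:count}, for every $t\le1/L$ it has an error of order at most $n\ell^2/\mu$ after $80\,G_0/(\mu\eps u)$ steps. It requires one norm per iteration and no knowledge of $L$ or $\mu$ beyond the choice of $t$.

\section{Conclusion}\label{sec:conclusion}
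Under the PL condition, GD with $\csr$ or $\srh$ contracts at the worst-case rate of exact arithmetic, up to an explicit remainder and without conditions on the trajectory. The limiting accuracy of a rounding rule is governed by the radius \eqref{eq:radius} of its profile. For $\srh$ this qualifies the advantage found in \cite{xia}: the bias removes the slowdown caused by small stepsizes, but it can cost a factor of order $n$ in accuracy. Normalizing the bias removes this cost. The optimal constants, and the limiting accuracy when the iterates are known to stay in a fixed bounded set, remain open.

\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mgf}]
Both possible values of $d$ are within $u$ of $z$. They are nonnegative if $z>0$ and nonpositive if $z<0$. Hence $|d|=(j+I)u$, where $j\ge0$ is an integer and $I$ is a Bernoulli variable with some mean $q$. Using $1+x\le e^x$ twice, we get
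\[
\E[e^{c|d|}]=e^{cuj}\big(1+q(e^{cu}-1)\big)\le\exp\big((j+q)(e^{cu}-1)\big). \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:bias}]
Let $ju\le|z|\le(j+1)u$, where $ju$ and $(j+1)u$ are the moduli of the two possible results. For either sign of $z$, the larger modulus has probability $\min\{1,\,|z|/u-j+\eps\}$. Thus $\beta=\min\{\eps u,\,(j+1)u-|z|\}$, which gives the claims on $\beta$. If $|z|\ge u$, then $(d-z)^2\le u^2\le u\,\E[|d|]$. If $|z|<u$, then $d^2=u|d|$, and
\[
\E[(d-z)^2]=u\,\E[|d|]-2|z|\,\E[|d|]+z^2\le u\,\E[|d|]. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:path}]
The Lipschitz condition gives $F_{k+1}-F_k\le-\bg^T\bd+\frac12L\|\bd\|^2$. By Lemma~\ref{lem:mgf},
\[
g_id_i=h_i|d_i|-\sigma_{1,i}d_i\ge(h_i-mu)\,|d_i|,\qquad d_i^2\le(th_i+u)\,|d_i| .
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:schemes}]
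For the claims on $e_i$ and $\beta_i$ we may assume $\bh\ne\mathbf0$. Put $v_i=h_i/\|\bh\|\le1$. Both schemes round entry $i$ by $\csr_{\eps_i}$, where $\eps_i\ge\eps v_i$ and $\sum_i\eps_i\le N\eps$. Lemma~\ref{lem:bias} gives
\[
v_i\,\min\{\eps u,\,(u-t\|\bh\|)_+\}\le\beta_i\le\eps_iu ,
\]
and this also holds if $h_i=0$. The upper bound yields $\sum_i\beta_i\le N\eps u$. The lower bound yields $e_i\ge v_i\,\psi_\eps(t\|\bh\|)$, which we multiply by $h_i$ and sum.

Now write $\Gamma=\Gamma_N(y)$. By \eqref{eq:psi}, $\Gamma\psi_\eps(t\Gamma)\ge\max\{t\Gamma^2,\eps u\Gamma\}$. We always have $t\Gamma^2\ge nty^2$. Depending on which term attains the minimum in the definition of $\Gamma$, we also have $t\Gamma^2\ge Ny\,\eps u$ or $\eps u\Gamma\ge Ny\,\eps u$. Adding the two resulting bounds completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:radius}]
(a) Write $\Gamma=\Gamma_n(y)$, and let $\bh$ be feasible in \eqref{eq:radius}. Since $\psi_\eps(z)/z$ is nonincreasing, \eqref{eq:psi} and Lemma~\ref{lem:schemes} give
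\[
\|\bh\|\,\psi_\eps(t\|\bh\|)\le\sum_ih_i\,\psi_\eps(th_i)\le ny\,(ty+\eps u)\le2\Gamma\,\psi_\eps(t\Gamma).
\]
Hence $\|\bh\|\le2\Gamma$. Conversely, $t\Gamma^2\le ny(ty+\eps u)$ and $\Gamma\le\sqrt2\,ny$, so that
\[
\tfrac14\Gamma\,\psi_\eps(\tfrac14t\Gamma)\le\tfrac1{16}t\Gamma^2+\tfrac14\eps u\Gamma
\le\tfrac12ny\,(ty+\eps u)\le ny\,\psi_\eps(ty).
\]
Thus $(\Gamma/4,0,\dots,0)$ is feasible.

(b) A constant vector is feasible if its entries equal $y$ or lie in $[0,\Delta/t)$. This gives the lower bound. For a feasible $\bh$, we split the entries at $\Delta/t$ and obtain
\[
\|\bh\|^2\le\frac{n\Delta^2}{t^2}+\frac2t\sum_ih_i\,\psi(th_i)\le\frac{n\Delta^2}{t^2}+4ny^2 . \qedhere
\]
\end{proof}

\end{document}
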